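# Learning to Classify Heavy-Tailed Renewal Processes: A Sharp Training Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing error analysis for renewal process classification assumes known likelihoods. Here, the inter-event distributions must be learned from training records, and we determine exactly which training designs allow a nonparametric classifier to match the Bayes classifier. For regularly varying tails and a test record of length $T$, the product of the lengths of the long training records must be at least $T^{1-o(1)}$ in each class. The Bayes error exponent is then always attained. Under further conditions, so is the Bayes error probability itself, to within any factor $1+\epsilon$. Below the threshold, we find the best attainable fraction of the exponent. The results allow any number of classes and extend to lognormal and Weibull tails.

## 1. Introduction

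Event records from neurons, markets and online activity often contain very long silences. Renewal processes with heavy-tailed inter-event times (IETs) are the simplest models of such data.

Rong and Solo began the error analysis of point process classification in [1]. They found the asymptotic Bhattacharyya bound (BB) for light-tailed renewal processes in [2] and for regularly varying IETs in [3]. These results assume known likelihoods. The effect of estimating them is posed as an open problem in [3], along with more general tails and multiclass classification.

Less is known about trained classifiers. Pawlak, Pabian and Rzepka [4] proved Bayes risk consistency of a plug-in rule for Poisson-type spike trains, with a fixed window and a growing number of training records. Ziv [5] and Gutman [6] studied error exponents for finite-alphabet sources with training sequences. Feder and Merhav [7] proposed judging a universal rule by the fraction of the Bayes exponent that it guarantees, and we use their criterion. Bleakley and Ramdas [8] showed that one example per class suffices to beat chance. None of these works treats the subexponentially small errors caused by heavy tails.

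Heavy tails pose a particular obstacle. A training record may contain no events at all, and this can be far more likely than a Bayes error. An argument that first estimates every class and then plugs in the estimates cannot then reach the Bayes error.

In this paper, we show that the Bayes error can be reached nonetheless, and we give a necessary and sufficient condition on the training design. For regularly varying tails, it involves the *product* of the training lengths rather than their sum. One record of length $T$ per class is enough, and so are two of length $\sqrt T$. One record of length $T^{0.99}$ is not enough for any classifier. Our classifier treats the failure of a class to supply data as evidence about that class.

Section 2 sets up the problem and Section 3 defines the classifier. Section 4 states the main theorems, Section 5 gives examples and Section 6 concludes. All theorems are proved in the Appendix.

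## 2. Classification from Training Records

### 2.1 Renewal Processes and Their Tails

A renewal process has independent and identically distributed (iid) IETs $X_i>0$, event times $T_n=X_1+\dots+X_n$ and counts $N_t=\max\{n:T_n\le t\}$. A *record* of length $\tau$ is the process observed on $(0,\tau]$.

There are $M\ge2$ classes with known priors $\pi_k>0$. Class $k$ has IET law $F_k$, density $p_k$, survivor function $S_k$ and integrated hazard $H_k=-\ln S_k$. The laws are distinct, and we call $(F_1,\dots,F_M)$ a *model*. A record of length $T$ with IETs $x_1,\dots,x_n$ has likelihood
$$
S_k(T-t_n)\prod_{i=1}^np_k(x_i),\qquad t_n=x_1+\dots+x_n\le T. \tag{2.1}
$$

**Definition 1.** *Tail scale.* A tail scale of order $b\in(0,1)$ is a positive, nondecreasing, unbounded function $\phi$ on $(0,\infty)$ with
$$
\phi(\theta x)\ge\theta^b\phi(x),\qquad 0<\theta\le1. \tag{2.2}
$$
Such a function is locally Lipschitz. We fix one throughout.

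**Assumption A1.** *Heavy tails.* For each $k$, $H_k(x)\sim\rho_k\phi(x)$ as $x\to\infty$, where $0<\rho_k<\infty$.

The scale $\ln x$ covers all regularly varying survivors, as assumed in [3], and $\ln^2x$ covers lognormal IETs. Both have any order $b$ once they are made constant on a suitable initial interval. The scale $x^b$ covers Weibull IETs of shape $b$.

In the analysis we number the classes so that $\rho_1\le\rho_2\le\dots\le\rho_M$. The classifier does not know this ordering.

### 2.2 Training Designs and the Misclassification Error

The test record has length $T$ and unknown label $C$. A *design* specifies, for each $T$ and each class $k$, finitely many training lengths $\tau_{k,i}=\tau_{k,i}(T)$. The training records are independent of each other and of the labeled test record.

A classifier $\hat C$ is a possibly randomized function of all the records. It may depend on $T$, $\phi$, the priors and the design, but not on the model. Its error probability, averaged over the training data, is
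$$
R(T)=\Pr[\hat C\ne C].
$$
Let $P_e(T)$ be the error probability of the Bayes classifier, which knows the model. Then $R(T)\ge P_e(T)$.

**Definition 2.** *Exposure.* The exposure of a design is
$$
\Omega=\lim_{L\to\infty}\ \liminf_{T\to\infty}\ \min_k\frac{W_k(T,L)}{\phi(T)},\qquad
W_k(T,L)=\sum_{i:\ \tau_{k,i}>L}\phi(\tau_{k,i}).
$$
The outer limit exists in $[0,\infty]$ by monotonicity. We put $\omega=\min\{1,\Omega\}$.

## 3. The Trained Classifier

Suppose $\omega>0$. By a diagonal choice, there are $L_T\to\infty$ with $L_T\le T$ and
$$
\min_kW_k(T,L_T)\ge(\omega-o(1))\phi(T). \tag{3.1}
$$
Choose integers $d=d_T\to\infty$ with $d=o(\ln\phi(L_T))$, and margins $\epsilon_T\in[0,1]$. Put
$$
\Delta=e^{-d},\qquad K=\lceil e^{3d}\phi(T)\rceil .
$$

**Samples.** Go through the class $k$ records longer than $L_T$ in order. Collect every IET that starts at least $d$ time units before the end of its record, whether or not it is completed. For each collected IET, we know either its value or that it exceeds $d$.

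Call class $k$ *starved* if fewer than $K$ IETs are collected. Otherwise, let $\hat F_k$ be the empirical distribution function of the first $K$. It is observable on $[0,d]$.

**Scores.** These are used only when no class is starved. Divide $(0,d]$ into left-open intervals of length $2^{-d}$. Together with $(d,\infty)$, these form $J=d2^d+1$ cells. Let $q_k(x)$ be $2\Delta$ plus the empirical class $k$ frequency of the cell containing $x$. Put
$$
\hat H_k=-\ln q_k(d+1),\qquad
\hat\rho_k=\frac{\min\{\hat H_j:\hat H_j\ge\hat H_k-\sqrt{\phi(d)}\}}{\phi(d)} .
$$
The minimum gives a common index estimate to classes with proportional tails. For the test IETs $X_i$, define
$$
v_k=\ln\pi_k-\hat H_k-(1+\epsilon_T)\hat\rho_k\phi(T),\qquad
Z_k(n)=v_k+\sum_{i=1}^n\ln q_k(X_i).
$$

**Decision.** Let $N_T$ be the test count. Choices not specified below are arbitrary.

- **Rule 1.** If $N_T\ge K$, form the empirical distribution function $\hat F_0$ of the first $K$ test IETs. Choose a non-starved class with $\sup_{x\le d}|\hat F_0(x)-\hat F_k(x)|\le2\Delta$. If there is none, choose a starved class, provided one exists.
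- **Rule 2.** If $N_T<K$ and some class is starved, choose a starved class.
- **Rule 3.** If $N_T<K$ and no class is starved, choose a class maximizing $Z_k(N_{T/2})$.

Rule 1 can identify a class by elimination, as Gutman's binary test does [6]. Rule 2 attributes a sparse test record to a class whose training data were also sparse. Rule 3 is a plug-in rule with a bias toward the heavier tail.

## 4. Asymptotic Error of the Trained Classifier

The first theorem identifies, for every design, the best fraction of the Bayes exponent that a single classifier can guarantee.

**Theorem 1.** *Under A1, $\ln P_e(T)\sim-\rho_2\phi(T)$. Moreover:*

*(a) If $\omega>0$, then for every model satisfying A1, the classifier of Section 3 has*
$$
\liminf_{T\to\infty}\frac{\ln R(T)}{\ln P_e(T)}\ge\omega .
$$

*(b) If $\Omega<\xi\le1$, then for every classifier there is a model satisfying A1 for which this lower limit is less than $\xi$. The model can be taken to have the form*
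$$
S_k(x)=\exp\{-\rho_k(\phi(x)-\phi(L))^+\}, \tag{4.1}
$$
*with distinct $\rho_k$.*

For $\phi=\ln x$ and large $L$, the laws (4.1) are Pareto. Restricting attention to this parametric family therefore does not lower the threshold.

To pass from exponents to error probabilities, we need two further assumptions. Let $\mathcal C=\{k:\rho_k=\rho_2\}$, and let $D(\cdot\|\cdot)$ denote Kullback–Leibler divergence.

**Assumption A2.** *Flat tails.* The scale has order $b<1/2$. For each $k$, $S_k(x-y)/S_k(x)\to1$ whenever $x\to\infty$ and $0\le y=o(x/\phi(x))$.

**Assumption A3.** *Comparable classes.* For $k\in\mathcal C$, $S_k(x)/S_2(x)$ has a positive finite limit. If $\rho_1<\rho_2$, then also $D(p_k\|p_1)<\infty$ for $k\in\mathcal C$.

A2 holds for all regularly varying laws. When $b<1/2$, it also holds if the hazards are $O(\phi(x)/x)$, which includes lognormal laws and Weibull laws of shape below $1/2$. For two classes with different indices, A3 asks only that one divergence be finite. The densities need not be smooth.

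**Theorem 2.** *Let $\Omega\ge1$ and assume A1–A3. The classifier of Section 3 has the following properties.*

*(a) With any fixed margin $\epsilon_T=\epsilon\in(0,1]$,*
$$
\limsup_{T\to\infty}\frac{R(T)}{P_e(T)}\le1+\epsilon .
$$

*(b) With $\epsilon_T=1/\ln\phi(d)$ for large $T$, we have $R(T)\sim P_e(T)$, provided that $H_k=\rho_k\phi+o(\phi/\ln\phi)$ for each $k$.*

The proviso in (b) holds for Pareto, lognormal and Weibull laws. It also holds for tails $S_k(x)\sim cx^{-\rho}(\ln x)^\theta$, which include the Hill-horror laws.

When $b<1/2$, the models (4.1) satisfy all these assumptions. Indeed, (2.2) gives $\phi(x)-\phi(x-y)\le y\phi(x)/x$, and the log-likelihood ratios are affine in the exponential variable $\phi(X)-\phi(L)$. Theorems 1 and 2 thus give the following characterization.

**Corollary.** *For $b<1/2$, the following are equivalent.*

1. *$\Omega\ge1$.*
2. *For each $\epsilon>0$, some classifier has $\limsup R/P_e\le1+\epsilon$ for all models satisfying A1–A3.*
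3. *Some classifier has $\ln R\sim\ln P_e$ for all these models.*

*For $\phi=\ln x$, the condition is that, for each class $k$ and each fixed large $L$,*
$$
\prod_{i:\ \tau_{k,i}>L}\tau_{k,i}\ \ge\ T^{1-o(1)} .
$$

The last theorem shows that the $\epsilon$ cannot be removed in general, and that light tails behave differently.

**Theorem 3.** *Let $M=2$ and let $B>0$ be a constant.*

*(a) If the total training time is at most $T^B$, no classifier has $R\sim P_e$ for all regularly varying models satisfying A3.*

*(b) If the total training time is at most $BT$, no classifier has $\ln R\sim\ln P_e$ for all pairs of homogeneous Poisson processes.*

## 5. Analytical Studies

### 5.1 Pareto Example

Let $M=2$ and $S_k(x)=(\alpha_k/x)^{\beta_k}$ for $x\ge\alpha_k$. Suppose $\beta_1<\beta_2$ and $\alpha_1\le\alpha_2$. Then
$$
D=D(p_2\|p_1)=\ln\frac{\beta_2}{\beta_1}+\frac{\beta_1}{\beta_2}-1+\beta_1\ln\frac{\alpha_2}{\alpha_1}.
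$$
Take one training record of length $T$ per class. Theorem 2(b) and Result 3 of the Appendix give
$$
R(T)\sim P_e(T)\sim\frac{\pi_2(\beta_2-\beta_1)}{D}\Big(\frac{\alpha_2}{T}\Big)^{\beta_2}\ln T .
$$
The BB of [3] has order $T^{-(\beta_1+\beta_2)/2}$. The error of the trained classifier is therefore smaller, by a power of $T$, than this bound for known likelihoods.

Theorem 2 also applies when $\beta_1=\beta_2$. When $\beta_1<\beta_2$ and $\alpha_1>\alpha_2$, the divergence is infinite and we obtain only $\ln R\sim\ln P_e$.

### 5.2 Comparison of Designs

Suppose each class has a fixed number $m$ of records of common length $\tau$. The condition $\Omega\ge1$ reads as follows.

| Tail | $\phi(x)$ | Required length |
|---|---|---|
| Regularly varying | $\ln x$ | $\tau\ge T^{1/m-o(1)}$ |
| Lognormal | $\ln^2x$ | $\tau\ge T^{1/\sqrt m-o(1)}$ |
| Weibull | $x^b$ | $\tau\ge(m^{-1/b}-o(1))T$ |

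If the number of records is free, a total time budget $t(T)$ permits $\Omega\ge1$ exactly when $t(T)/\phi(T)\to\infty$. Necessity follows from $\sum_i\tau_{k,i}\ge W_k(T,L)L/\phi(L)$. For sufficiency, split the budget equally into $\lceil\phi(T)\rceil$ records per class. For regularly varying tails, any budget growing faster than $\ln T$ is thus enough.

## 6. Conclusions

We have characterized the training designs under which heavy-tailed renewal processes can be classified as well as if their distributions were known. The best universal fraction of the Bayes exponent is $\min\{1,\Omega\}$. When $\Omega\ge1$ and A1–A3 hold, the Bayes error itself is attained to within any factor $1+\epsilon$.

The results are asymptotic for each fixed model, and the tuning constants were chosen for the proofs rather than for moderate $T$. Finite-sample tuning, adaptation to an unknown tail scale, and the behavior of $R/P_e$ outside A2–A3 remain open.

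## Appendix. Proofs of the Main Theorems

We write $P_k$ and $E_k$ for probability and expectation under iid IETs with law $F_k$, with the training data held fixed. All inequalities are for sufficiently large $T$. The choice of $d$ and (2.2) give
$$
e^d\le\phi(u)^{o(1)}\ \text{ uniformly in }u\ge L_T,\qquad K=\phi(T)^{1+o(1)},\qquad\phi(d)=o(d). \tag{A.1}
$$
Define
$$
\eta=\phi(d)^{-1/2}+\max_k\sup_{x\ge d}\Big|\frac{H_k(x)}{\phi(x)}-\rho_k\Big| .
$$
Under A1,
$$
\eta\to0,\qquad J\Delta=o(\eta),\qquad\eta\phi(T)=\phi(T)^{1-o(1)}. \tag{A.2}
$$

### Step 1: Sparse records

The first lemma uses the classical truncation method [9].

**Lemma A.** *(i) Suppose $X$ has survivor function $S(x)\le C_0e^{-(r+\gamma)\phi(x)}$ for all $x>0$, where $r,\gamma>0$. Then, with $\lambda=r\phi(u)/u$,*
$$
Ee^{\lambda(X\wedge u)}\le1+C_0r\,\Gamma(1+1/b)\,\gamma^{-1/b}\phi(u)^{1-1/b}.
$$

*(ii) Assume A1, and fix $0<r<\rho_k$ and $\nu<1/b$. For all large $u$, all $n\le\phi(u)^\nu$ and all $t\ge u$,*
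$$
P_k\Big[\sum_{i\le n}(X_i\wedge u)\ge t\Big]\le e^{-r\phi(u)t/u}.
$$
*In particular, $P_k[T_n\ge u]\le e^{-r\phi(u)}$.*

*Proof.* The expectation in (i) equals $1+\lambda\int_0^ue^{\lambda x}S(x)\,dx$. By (2.2), $\lambda x\le r\phi(x)$ for $x\le u$, and
$$
\int_0^ue^{-\gamma\phi(x)}dx\le u\int_0^\infty e^{-\gamma\phi(u)\theta^b}d\theta=u\,\Gamma(1+1/b)(\gamma\phi(u))^{-1/b}.
$$
This proves (i).

For (ii), apply (i) with some $r'\in(r,\rho_k)$ and $\gamma=(\rho_k-r')/2$. Markov's inequality gives the bound $\exp\{-r'\phi(u)t/u+O(\phi(u)^{\nu+1-1/b})\}$. The remainder is $o(\phi(u))$. ∎

**Lemma B.** *Under A1,*
$$
P_k[N_T<K]\le e^{-(\rho_k-o(1))\phi(T)},\qquad
\Pr[k\text{ is starved}]\le e^{-(\omega\rho_k-o(1))\phi(T)}.
$$

*Proof.* The first event is $\{T_K>T\}$, so Lemma A(ii) applies with $\nu\in(1,1/b)$.

For the second bound, fix $0<r<\rho_k$. A record of length $\tau>L_T$ supplies $U=\min\{n:T_n>\tau-d\}$ IETs. Call it *thin* if $U\le e^{4d}\phi(\tau)$. Uniformly in $\tau>L_T$, we have $\phi(\tau-d)\sim\phi(\tau)$. Hence (A.1) and Lemma A(ii), applied with a slightly larger $r$, give
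$$
\Pr[\text{the record is thin}]\le e^{-r\phi(\tau)} .
$$

Write $W=W_k(T,L_T)$, and let $V$ be the sum of $\phi(\tau)$ over the thin records. At most $W/\phi(L_T)$ records are used, and each contributes a factor at most $2$ to $Ee^{rV}$. Thus $Ee^{rV}\le2^{W/\phi(L_T)}$.

If the class is starved, the records that are not thin satisfy $W-V\le Ke^{-4d}=o(\phi(T))$. By Markov's inequality, starvation has probability at most $\exp\{-(r-o(1))W+o(\phi(T))\}$. Use (3.1) and let $r\uparrow\rho_k$. ∎

### Step 2: The estimates

Each count $U$ is a stopping time for the IETs of its record. We may therefore generate the collected class $k$ IETs by cutting successive blocks from one infinite iid sequence. The test record comes from a further independent sequence.

Let $G$ be the event that, for each of these $M+1$ sequences, the empirical distribution function of its first $K$ terms is uniformly within $\Delta$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality [11] bounds each failure probability by $2e^{-2K\Delta^2}$. Hence
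$$
\Pr[G^c]\le2(M+1)\exp\{-2e^d\phi(T)\}. \tag{A.3}
$$

Call a training set *good* if no class is starved and $\sup_{x\le d}|\hat F_k(x)-F_k(x)|\le\Delta$ for all $k$. All estimates involving $q_k$ or $v_k$ below are uniform over good training sets.

Put $\mu=\sum_kF_k$ and $f_k=dF_k/d\mu$. On each cell $I$ with $\mu(I)>0$, put $\hat f_k=q_k/\mu(I)$. For $j\ne k$, define
$$
m_{jk}(s)=E_j\big[(q_k(X)/q_j(X))^s\big],\qquad c_{jk}(s)=\int p_j^{1-s}p_k^s\,dx .
$$
Since the laws are distinct, $c_{jk}(s)<1$ for $0<s<1$.

**Lemma C.** *Under A1:*

1. *$q_k/q_j\le e^d$ and $m_{jk}(1)\le1+2J\Delta$.*
2. *$\hat f_k\to f_k$ in $L^1(\mu)$, and $m_{jk}(s)\le c_{jk}(s)+o(1)$ for fixed $s\in(0,1)$.*
3. *$v_k=-[(1+\epsilon_T)\rho_k+O(\eta)]\phi(T)$.*
4. *Under A3, for $k\in\mathcal C$, $\pi_2e^{v_k-v_2}\to w_k$, where $w_k=\pi_k\lim_{x\to\infty}S_k(x)/S_2(x)$.*

*Proof.* On each cell $I$,
$$
\max\{F_k(I),2\Delta\}\le q_k\le F_k(I)+4\Delta .
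$$
Also $q_k\le1+2\Delta$, and the cell values of $q_k$ sum to $1+2J\Delta$. This gives part 1.

The partitions are nested in $d$ and generate the Borel sets. By martingale convergence, the $\mu$-averages of $f_k$ over cells tend to $f_k$ in $L^1(\mu)$. They are within $4J\Delta$ of $\hat f_k$ in that norm. Next, $m_{jk}(s)\le\int\hat f_j^{1-s}\hat f_k^s\,d\mu$. This integral tends to $c_{jk}(s)$ by Hölder's inequality and $|x^s-y^s|\le|x-y|^s$. This gives part 2.

Since $S_k(d)=e^{-o(d)}$, we have $\hat H_k=H_k(d)+o(1)$. Thus $\hat\rho_k=\rho_k+O(\eta)$, and part 3 follows from (A.1) and (A.2).

Finally, let $k\in\mathcal C$ under A3. Then $|\hat H_j-\hat H_k|$ is bounded for $j\in\mathcal C$ and has exact order $\phi(d)$ for $j\notin\mathcal C$. So $\hat\rho_k=\min_{j\in\mathcal C}\hat H_j/\phi(d)$ is the same for all $k\in\mathcal C$, which gives part 4. ∎

**Lemma D.** *Under A1, if $\rho_j<\rho_k$, then*
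$$
P_j\big[N_T<K,\ Z_k(N_{T/2})\ge Z_j(N_{T/2})\big]
\le\exp\{-[\rho_k+\epsilon_T(\rho_k-\rho_j)-O(\eta)]\phi(T)\}.
$$

*Proof.* Put $s=1-\eta$ and $g=q_k/q_j$. Convexity, Lemma C and $J\Delta=o(\eta)$ give
$$
m_{jk}(s)\le(1-2\eta)m_{jk}(1)+2\eta\,m_{jk}(1/2)\le1 .
$$
For all $x>0$, we have $S_j(x)\le e^{\rho_j\phi(d)}e^{-(\rho_j-\eta)\phi(x)}$. Apply Lemma A(i) with $u=T$, $r=\rho_j-2\eta$ and $\gamma=\eta$. For $\lambda=r\phi(T)/T$, it gives
$$
E_je^{\lambda(X\wedge T)}\le1+\zeta,\qquad\zeta=\phi(T)^{1-1/b+o(1)} .
$$
Since $g^s\le e^d$, it follows that $E_j[g(X)^se^{\lambda(X\wedge T)}]\le1+e^d\zeta$.

On the event in the lemma, $\sum_{i\le K}(X_i\wedge T)\ge T$, and $Z_k(n)\ge Z_j(n)$ for some $n<K$. For each $n$, apply Markov's inequality to
$$
\exp\Big\{s[Z_k(n)-Z_j(n)]+\lambda\Big[\sum_{i\le K}(X_i\wedge T)-T\Big]\Big\}.
$$
Summing over $n$ bounds the probability by
$$
K\exp\{s(v_k-v_j)-(\rho_j-2\eta)\phi(T)+Ke^d\zeta\}.
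$$
Here $Ke^d\zeta=\phi(T)^{2-1/b+o(1)}$ and $2-1/b<1$. By (A.2), both this term and $\ln K$ are $o(\eta\phi(T))$. Lemma C(3) completes the proof. ∎

### Step 3: Error exponents

**Result 1.** *Theorem 1(a) holds, and $\ln P_e(T)\sim-\rho_2\phi(T)$.*

*Proof.* For large $T$, we have $\sup_{x\le d}|F_j(x)-F_k(x)|>4\Delta$ whenever $j\ne k$. So, on $G$, a non-starved class passes the comparison in Rule 1 exactly when it is the true class. Rule 1 can then err only if the true class and another class are both starved.

Rule 2 can err only if $N_T<K$ and a class other than the true one is starved.

Each of these errors requires two independent events from Lemma B, belonging to different classes. Together with (A.3), this gives
$$
R(T)\le e^{-(\omega(\rho_1+\rho_2)-o(1))\phi(T)}+R_*(T), \tag{A.4}
$$
where $R_*(T)$ is the supremum, over good training sets, of
$$
\sum_k\pi_kP_k[N_T<K,\ \text{Rule 3 does not choose }k]. \tag{A.5}
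$$
Every term in (A.5) is at most $e^{-(\rho_2-o(1))\phi(T)}$. This follows from Lemma B when $\rho_k\ge\rho_2$, and from Lemma D when $k=1$ and $\rho_1<\rho_2$. Hence $R(T)\le e^{-(\omega\rho_2-o(1))\phi(T)}$.

The empty test record gives
$$
P_e(T)\ge\min\{\pi_1S_1(T),\pi_2S_2(T)\}=e^{-(\rho_2+o(1))\phi(T)} .
$$
The matching upper bound follows from $P_e\le R$ for any design with $\omega=1$. Both claims follow. ∎

**Result 2.** *Theorem 1(b) holds.*

*Proof.* In this proof the labels are not ordered by tail index. Fix $a$ with $\Omega<a<\xi$. There are a constant $L$, a class $j$ and an unbounded set of $T$ on which $W_j(T,L)\le a\phi(T)$.

Use the laws (4.1), and fix $\beta>1$. Give one class $i\ne j$ the index $1$. Give any classes other than $i,j$ distinct indices above $\beta$. Class $j$ has index $\beta$ in model I and index $1/\beta$ in model II. By Result 1, $-\ln P_e(T)/\phi(T)$ tends to $\beta$ in model I and to $1$ in model II.

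If class $j$ has index $\rho$, all its training records are empty with probability at least $e^{-\rho a\phi(T)}$. Let $u_T$ be the probability that the classifier chooses $j$, given that these records and the test record are empty. It is the same in both models. Taking the test record from class $i$ in model I, and from class $j$ in model II, gives
$$
R_{\rm I}(T)\ge\pi_iu_Te^{-(1+\beta a)\phi(T)},\qquad
R_{\rm II}(T)\ge\pi_j(1-u_T)e^{-(1+a)\phi(T)/\beta}.
$$
One of $u_T$ and $1-u_T$ is at least $1/2$ on an unbounded subset. Therefore $\liminf\ln R/\ln P_e$ is at most $a+1/\beta$ in model I, or at most $2/\beta$ in model II. Both numbers are below $\xi$ for large $\beta$. ∎

Results 1 and 2 prove Theorem 1.

### Step 4: Error probabilities

The next lemma is a form of the single big jump principle; compare [10].

**Lemma E.** *Assume A1 and A2. Uniformly over Borel sets $B_n\subset(0,\infty)^n$,*
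$$
P_k\big[N_T<K,\ (X_1,\dots,X_{N_{T/2}})\in B_{N_{T/2}}\big]
\le(1+o(1))S_k(T)\sum_{n\ge0}F_k^{\otimes n}(B_n)+o(S_k(T)).
$$

*Proof.* We drop the index $k$. Since $b<1/2$, we can fix $\kappa>1$ with $1-b\kappa>b$. Put $y=T/\phi(T)^\kappa$. Then $\phi(y)\ge\phi(T)^{1-b\kappa}$, so $y\to\infty$ and $K\le\phi(y)^\nu$ for some fixed $\nu<1/b$. Lemma A(ii) therefore applies to all $n\le K$ and $u\ge y$.

By A2, there is $\theta>0$ such that $S(x-\theta x/\phi(x))\le eS(x)$ for all large $x$. Iterating with steps of length $\theta T/(2\phi(T))$ gives, with $C_1=2/\theta$,
$$
S(T-u)\le S(T)\exp\{1+C_1u\phi(T)/T\},\qquad0\le u\le T/2. \tag{A.6}
$$
Fix $\delta\in(0,1/2)$ with $C_1\delta^{1-b}\le\rho/4$. Let $X^*=\max_{i\le K}X_i$ and $Y=T_K-X^*$. We claim that
$$
P[T_K>T,\ Y>y]=o(S(T)). \tag{A.7}
$$
This event is covered by three cases.

*Case 1: $X^*\le(1-\delta)T$.* Lemma A(ii), with $u=(1-\delta)T$ and $t=T$, bounds the probability by $\exp\{-r(1-\delta)^{b-1}\phi(T)\}$. This is $o(S(T))$ for $r$ close to $\rho$.

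*Case 2: $X^*>(1-\delta)T$ and $Y>\delta T$.* The probability is at most
$$
KS((1-\delta)T)\,P[T_{K-1}\ge\delta T]\le K\exp\{-r[(1-\delta)^b+\delta^b]\phi(T)\}.
$$
The bracket exceeds $1$, so this is also $o(S(T))$ for $r$ close to $\rho$.

*Case 3: $y<Y\le\delta T$.* For $u\le\delta T$, (2.2) gives $u\phi(T)/T\le\delta^{1-b}\phi(u)$. Put $V=e^{\rho\phi(T_{K-1})/4}$. By (A.6), the probability is at most
$$
K\,E[S(T-T_{K-1});\ y<T_{K-1}\le\delta T]\le eKS(T)\,E[V;\ T_{K-1}>y].
$$
Let $z_0=e^{\rho\phi(y)/4}$. Lemma A(ii) with $r=\rho/2$ gives $P[T_{K-1}>y]\le z_0^{-2}$, and $P[V>z]\le z^{-2}$ for $z\ge z_0$. The last expectation is thus at most $2/z_0$. Since $K/z_0\to0$, (A.7) follows.

Now suppose $N_T<K$ and $Y\le y$. For some $n<K$, we have $X_{n+1}>T-y$ and $T_n\le y$, so $N_{T/2}=n$. By independence, this value of $n$ contributes at most $S(T-y)F^{\otimes n}(B_n)$. Finally, $S(T-y)\sim S(T)$ by A2. ∎

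For the lower bound, we adapt the change of measure in Stein's lemma [13].

**Lemma F.** *Assume A1, and let $k\ne1$ have $D=D(p_k\|p_1)<\infty$. Let $\chi=\chi_T$ be a $[0,1]$-valued function of the test record with $E_1\chi\le e^{-(\sigma-o(1))\phi(T)}$, where $\sigma>\rho_1$. Then*
$$
E_k(1-\chi)\ge(1-o(1))\,S_k(T)(\sigma-\rho_1)\phi(T)/D .
$$

*Proof.* Fix a small $\gamma>0$. Put
$$
n_*=\lfloor(\sigma-\rho_1-2\gamma)\phi(T)/D\rfloor,\qquad\Lambda=e^{(\sigma-\rho_1-\gamma)\phi(T)},
$$
and let $B_n=\{t_n\le T,\ p_k^{\otimes n}\le\Lambda p_1^{\otimes n}\}$. The strong law of large numbers and Lemma A(ii) give $F_k^{\otimes n}(B_n)\to1$ uniformly in $n\le n_*$.

By (2.1) and the monotonicity of the survivor functions,
$$
\frac{E_k(1-\chi)}{S_k(T)}
\ge\sum_{n\le n_*}\int_{B_n}(1-\chi)p_k^{\otimes n}
\ge\sum_{n\le n_*}F_k^{\otimes n}(B_n)-\frac{\Lambda E_1\chi}{S_1(T)} .
$$
The last term is at most $e^{-(\gamma-o(1))\phi(T)}$. Let $T\to\infty$ and then $\gamma\downarrow0$. ∎

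For the rest of this step, assume the hypotheses of Theorem 2. In both of its parts, $\eta=o(\epsilon_T)$. Write $\epsilon=\lim\epsilon_T$.

Since $\omega=1$, the first term of (A.4) is $o(S_2(T))$. By Lemma B, so are the terms of (A.5) with $\rho_k>\rho_2$. If $\rho_1<\rho_2$, the term $k=1$ is also $o(S_2(T))$. This follows from Lemma D, because $S_2(T)\ge e^{-(\rho_2+\eta)\phi(T)}$, $\eta=o(\epsilon_T)$ and $\eta\phi(T)\to\infty$.

Applying Lemma E to the remaining terms gives
$$
\frac{R(T)}{S_2(T)}\le(1+o(1))\sup\sum_{n\ge0}\hat e_n+o(1),\qquad
\hat e_n=\sum_{k\in\mathcal C}w_kP_k\big[\arg\max_jZ_j(n)\ne k\big], \tag{A.8}
$$
where the supremum is over good training sets. For fixed $s\in(0,1)$, Markov's inequality and Lemma C give
$$
P_k[Z_j(n)\ge Z_k(n)]\le\min\big\{1,\ e^{s(v_j-v_k)}(c_{kj}(s)+o(1))^n\big\}, \tag{A.9}
$$
where the $o(1)$ does not depend on $n$.

**Result 3.** *Suppose $\rho_1<\rho_2$, and put*
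$$
Q(T)=(\rho_2-\rho_1)\phi(T)\sum_{k\in\mathcal C}\frac{\pi_kS_k(T)}{D(p_k\|p_1)} .
$$
*Then $(1-o(1))Q(T)\le P_e(T)\le R(T)\le(1+\epsilon+o(1))Q(T)$.*

*Proof.* Let $\chi$ indicate that the Bayes classifier does not choose class 1. By Result 1, Lemma F applies with $\sigma=\rho_2$. Multiplying by $\pi_k$ and summing over $k\in\mathcal C$ gives the lower bound.

For the upper bound, fix $k\in\mathcal C$ and sum (A.9) over $n$. If $j\ne1$, then $v_j-v_k$ is bounded above by Lemma C, so the sum is $O(1)$. If $j=1$, the sum is at most
$$
\frac{s(v_1-v_k)}{-\ln c_{k1}(s)+o(1)}+O(1)
=(1+\epsilon+o(1))(\rho_2-\rho_1)\phi(T)\,\frac{s}{-\ln c_{k1}(s)} .
$$
Put $\ell=\ln(p_k/p_1)$. By monotone convergence, as $s\downarrow0$,
$$
\frac{1-c_{k1}(s)}{s}=E_k\frac{1-e^{-s\ell}}{s}\ \uparrow\ D(p_k\|p_1).
$$
So $-\ln c_{k1}(s)/s$ has the same limit. In (A.8), let $T\to\infty$ and then $s\downarrow0$. ∎

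**Result 4.** *If $\rho_1=\rho_2$, then $R(T)\sim P_e(T)$.*

*Proof.* For $k\in\mathcal C$, put $a_{k,n}=w_kf_k^{\otimes n}$. Define
$$
e_n=\int\Big(\sum_{k\in\mathcal C}a_{k,n}-\max_{k\in\mathcal C}a_{k,n}\Big)d\mu^{\otimes n}.
$$
Here $e_0>0$, since $\mathcal C$ has at least two elements. In the Bayes error, keep only the classes in $\mathcal C$ and use $S_k(T-t_n)\ge S_k(T)$ in (2.1). Fatou's lemma gives
$$
\liminf_{T\to\infty}P_e(T)/S_2(T)\ge\sum_ne_n .
$$

Now fix $n$. By (A.9) and Lemma C(3), the probability that a class outside $\mathcal C$ wins in (A.8) tends to zero. Within $\mathcal C$, the rule maximizes $\hat a_{k,n}=\pi_2e^{v_k-v_2}\hat f_k^{\otimes n}$. By Lemma C, $\hat a_{k,n}\to a_{k,n}$ in $L^1(\mu^{\otimes n})$.

If $\hat k$ maximizes $\hat a_{k,n}$, the usual plug-in inequality [12] holds pointwise:
$$
\max_ka_{k,n}-a_{\hat k,n}\le\sum_k|a_{k,n}-\hat a_{k,n}| .
$$
Hence $\hat e_n\le e_n+o(1)$. By (A.9) with $s=1/2$, the $\hat e_n$ are dominated by a fixed convergent geometric series. So (A.8) gives $\limsup R(T)/S_2(T)\le\sum_ne_n$, and this sum is finite. ∎

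Results 3 and 4 prove Theorem 2.

### Step 5: The two limitations

**Result 5.** *Theorem 3(a) holds.*

*Proof.* Fix $\rho>\max\{2,2B\}$. For a measurable $\delta:[1,\infty)\to[0,1]$ tending to zero, define *model $\delta$* as follows. Both laws live on $[1,\infty)$. Class 1 has $S_1(x)=1/x$, and class 2 has hazard $(\rho+\delta(x))/x$. These laws are regularly varying and $p_2/p_1\le\rho+1$, so A1–A3 hold.

Suppose a classifier has $R\sim P_e$ in every such model. Fix $\delta$ with bounded support, and fix $\gamma\in(0,1]$. For large $T$, let primes refer to the model $\delta'=\delta+\gamma1_{(\sqrt T,T]}$. We claim that
$$
R'(T)\ge2P_e'(T)\quad\text{for arbitrarily large }T. \tag{A.10}
$$

First we bound $P_e'$. Put $n=\lceil\ln^2T\rceil$. Consider the rule that chooses class 2 exactly when $N_T\ge n$ and fewer than $3n/8$ of the first $n$ IETs exceed $2$. Since $S_1(2)=1/2$ and $S_2'(2)\le1/4$, Hoeffding's inequality gives
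$$
P_e'(T)\le e^{-n/32}+nS_2'(T/n)\le T^{-\rho-\gamma/2+o(1)} .
$$

Let $\mathcal E$ be the event that no class 2 training record has an event-free interval longer than $\sqrt T$. The training likelihoods of the two models agree on $\mathcal E$. All IETs are at least $1$, so $\Pr[\mathcal E^c]\le T^{B-\rho/2}\to0$. Let $\chi$ be the probability that the classifier chooses class 2, given $\mathcal E$ and the test record. It is the same function in both models.

If (A.10) fails, then $E_1\chi\le T^{-\rho-\gamma/2+o(1)}$. Lemma F, applied in model $\delta$, gives
$$
R(T)\ge(1-o(1))\,\pi_2S_2(T)(\rho-1+\gamma/2)\ln T/D(p_2\|p_1).
$$
But Result 3, applied with any design having $\Omega\ge1$ and with arbitrarily small $\epsilon$, shows that
$$
P_e(T)\sim\pi_2S_2(T)(\rho-1)\ln T/D(p_2\|p_1).
$$
This contradicts $R\sim P_e$ and proves (A.10).

Start from $\delta=0$ and apply (A.10) repeatedly with $\gamma=1,\frac12,\frac13,\dots$, replacing $\delta$ by $\delta'$ each time. Choose each new $T$ so that $\sqrt T$ exceeds all test and training lengths at the earlier stages. Later changes then leave the earlier experiments unchanged. The limiting $\delta$ tends to zero, and its model has $R\ge2P_e$ at every chosen $T$. This is a contradiction. ∎

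**Result 6.** *Theorem 3(b) holds.*

*Proof.* Let model I have rates $(1,e)$, and let model II have rates $(1+2\delta)(1,e)$, with $\delta>0$ small. Put $I(x|\lambda)=x\ln(x/\lambda)-x+\lambda$ and $x_0=e-1$. Then $I(x_0|1)=I(x_0|e)$; call this value $I_0$. Thresholding the count gives $P_e\le e^{-I_0T}$ in model I and $P_e\le e^{-(1+2\delta)I_0T}$ in model II.

Consider the event $N_T=\lfloor(1+\delta)x_0T\rfloor$. Under rate $\lambda$, it has probability $\exp\{-TI((1+\delta)x_0|\lambda)+o(T)\}$. Since $1<x_0<e$, there is $c>0$ such that, for all small $\delta$,
$$
I((1+\delta)x_0|e)\le I_0-c\delta,\qquad
I((1+\delta)x_0|1+2\delta)\le(1+2\delta)I_0-c\delta .
$$
Given the count, the test record has the same law under every rate.

Let $f$ and $g$ be the training likelihoods in the two models. Poisson records of length $\tau$ and rates $\lambda,\lambda'$ have Bhattacharyya coefficient $\exp\{-\tau(\sqrt\lambda-\sqrt{\lambda'})^2/2\}$. By the Cauchy–Schwarz inequality,
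$$
\int\min\{f,g\}\ge\frac12\Big(\int\sqrt{fg}\Big)^2\ge\frac12\exp\{-eB\delta^2T\}.
$$
Given the above count, the error probabilities for class 2 in model I and class 1 in model II sum to at least this amount. So in one of the two models, on an unbounded set of $T$,
$$
R(T)/P_e(T)\ge\exp\{(c\delta-eB\delta^2-o(1))T\}.
$$
The exponent is positive for small $\delta$. The empty record shows that $-\ln P_e(T)=O(T)$, so $\ln R\sim\ln P_e$ fails. ∎

Results 5 and 6 prove Theorem 3.
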